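\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,enumerate,bbm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\mc}{\mathcal}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\ox}{\otimes}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Rc}{R_{\rm c}}
\newenvironment{proofof}[1]{\par\medskip\noindent{\it Proof of #1:\ }}
{\hfill\rule{1.5ex}{1.5ex}\par\medskip}

\begin{document}
\title{A Straight-Line Converse and the Limits of Entropic Bounds for Quantum Privacy Amplification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The security exponent of the best hash function lies between Hayashi's lower bound and the upper bound of Li, Yao and Hayashi. Both are functions of the sandwiched R\'enyi conditional entropies, and below a critical rate their difference can be infinite. We show that these entropies cannot narrow the gap. First, we prove a single-letter straight-line converse for every classical-quantum state in which some conditional state lies outside the span of the others. It implies that every classical-quantum state has a relabeling on $N$ letters, with identical entropies, whose exponent is within $O(1/N)$ of Hayashi's bound at all positive rates. If the conditional states commute with their average and $N$ is large, the exponent equals Hayashi's bound at all rates above $O((\log N)/N)$. Next, we realize every finite continuous convex curve between the two bounds as the limit of the rescaled exponents of classical sources whose rescaled entropies converge to the given ones. Lastly, we prove a corresponding result for classical sources under the trace distance, where the entropies fail to determine the optimal exponent even at high rates.
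\end{abstract}

\section{Introduction}
Privacy amplification compresses a random variable $X$, about which an adversary holds a quantum system $E$, into a nearly uniform secret key~\cite{BBCM,Renner}. For $n$ independent copies and a key of $nR$ bits with $R<H(X|E)$, the insecurity of the best hash function decays exponentially in $n$. When it is measured by the relative entropy or the squared purified distance, the exponent lies between
\begin{equation}\label{eq:bounds}
E_l(R)=\max_{0\le s\le1}s\big(H_{1+s}(X|E)-R\big)
\quad\text{and}\quad
E_u(R)=\sup_{s\ge0}s\big(H_{1+s}(X|E)-R\big).
\end{equation}
The lower bound is due to Hayashi~\cite{Hayashi15} and is achieved by two-universal hashing. Li, Yao and Hayashi~\cite{LYH} derived the upper bound from the exponent of smoothing the max-relative entropy. The bounds agree above a critical rate $\Rc$. Below it, $E_l$ is linear, whereas $E_u$ is infinite at all rates under the conditional min-entropy. The work~\cite{LYH} left open the exponent below $\Rc$ and the exponent under the trace distance.

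Several related results are known. Watanabe~\cite{Watanabe} improved $E_l$ at low rates for binary erasure and binary symmetric side information, by expurgating linear hash functions. For random families of hash functions, exact exponents at all rates have been found under the trace distance~\cite{RegulaCheng,CGLQ} and under R\'enyi divergences of order at least two~\cite{LQZ}. These do not limit the best function, which can outperform a random one~\cite{Hayashi13}. In channel coding, the sphere-packing bound is improved at low rates by the straight-line bound~\cite{SGB}, and random coding is known to be optimal on an interval below the critical rate for some binary symmetric channels~\cite{BargMcGregor}. We know of no general converse in the literature that improves $E_u$ for arbitrary hash functions.

In this paper, we prove such a converse and use it to study how far \eqref{eq:bounds} can be improved. We define a quantity $\vartheta\ge H_2(X|E)$ by a single-letter convex program. It is finite exactly when some conditional state of the adversary lies outside the span of the others. In that case the supremum defining $E_u$ can be restricted to those $s$ with $sH_{1+s}(X|E)\le\vartheta$ (cf.\ Theorem~\ref{thm:line}). The main step is a reverse data processing inequality that tensorizes.

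We then consider states that are symmetric under permutations of an alphabet of size $N$. For fixed entropies, the new converse is within $O(1/N)$ of $E_l$. If the conditional states commute with their average and $N$ is large, a finer argument gives the exact exponent $E_l(R)$ for all rates above $O((\log N)/N)$ (cf.\ Theorem~\ref{thm:sym}). Any state becomes symmetric, with no change of entropies, when each letter is randomly relabeled and the relabeling is given to the adversary. Hence $E_l$ is the best lower bound that depends only on the entropies (cf.\ Corollary~\ref{cor:relabel}). Choosing the source at random is a familiar way to limit extractors~\cite{RTS}. The difficulty here is that the source must stay i.i.d.\ on a fixed alphabet. The relabeling then preserves Hamming distances, and a hash function can exploit them.

In addition, we show that the whole region between the bounds is used. Every finite continuous convex curve between $E_l$ and $E_u$ is the exponent of classical sources with the prescribed entropies, in a limit where rates, entropies and exponents are rescaled by a common factor (cf.\ Theorem~\ref{thm:curves}). For classical sources under the trace distance, the same phenomenon occurs at high rates too (cf.\ Theorem~\ref{thm:trace}).

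Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:line} proves the straight-line bound, and Section~\ref{sec:sym} treats symmetric states. Section~\ref{sec:curves} constructs sources with prescribed exponents. Section~\ref{sec:disc} discusses what remains open.

\section{Notation and preliminaries}\label{sec:prelim}
\subsection{Basic notation}
All alphabets and dimensions are finite, $\log$ has base $2$, $[N]=\{1,\dots,N\}$, and $|t|^+=\max\{t,0\}$. For a self-adjoint $A$, we write $A_+$ for its positive part and $\{A>u\}$ for its spectral projection onto $(u,\infty)$. The operator $A\wedge u$ is obtained by applying $\min\{\cdot,u\}$ to the eigenvalues. A classical-quantum (CQ) state is written as
\[
\rho_{XE}=\sum_{x\in\mc X}\proj x\ox\rho_x,\qquad p_x=\tr\rho_x>0,\qquad \rho_E=\sum_x\rho_x,
\]
and $E$ is restricted to the support of $\rho_E$. The fidelity is $\mathsf F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$, and the purified distance is $P=\sqrt{1-\mathsf F^2}$.

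We will work in $*$-algebras of matrices equipped with a faithful tracial state. This state is always denoted by $\tau$, and tensor products carry the product state. Since $\tau$ is a positive combination of the ordinary traces on the simple blocks, the following matrix facts remain valid. If $A\le B$ and $g$ is nondecreasing, then $\tau g(A)\le\tau g(B)$. If $A_x\ge0$ and $\gamma>0$, then~\cite[Lemma 1]{LYH}
\begin{equation}\label{eq:super}
\tau\Big(\sum_xA_x-\gamma\Big)_+\ge\sum_x\tau(A_x-\gamma)_+ .
\end{equation}

\begin{definition}
A CQ state is \emph{tracial} if every $\rho_x$ commutes with $\rho_E$.
\end{definition}
Classical sources are tracial, and so are all ensembles with a maximally mixed average. For a tracial state, let $\mc A$ be the commutant of $\rho_E$ with $\tau(A)=\tr\rho_EA$. The operators $\Lambda_x=\rho_E^{-1}\rho_x\in\mc A$ are positive and sum to $\1$.

\subsection{Entropies and security exponents}
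The sandwiched R\'enyi conditional entropy~\cite{MDSFT,WWY} of order $1+s>1$ is defined by
\[
2^{-sH_{1+s}(\rho)}=\sum_x\tr\Big(\rho_E^{-\frac s{2(1+s)}}\rho_x\,\rho_E^{-\frac s{2(1+s)}}\Big)^{1+s}.
\]
We omit $\rho$ when it is clear, and write $H=H(X|E)_\rho$. For a tracial state the right side is $\sum_x\tau\Lambda_x^{1+s}$. A channel acting on $E$ cannot decrease $H_{1+s}$. The function $G(s)=sH_{1+s}$ is concave and differentiable, with $G(0)=0$ and $0\le G'(s)\le G'(0)=H$ (see~\cite{LYH}). The critical rate is $\Rc=G'(1)$. Thus $E_l=E_u$ on $[\Rc,\infty)$, both vanish on $[H,\infty)$, and $E_l(R)=H_2-R$ on $[0,\Rc]$.

For $f:\mc X^n\to[M]$, let $\rho^f_{ZE^n}$ be the state of $Z=f(X^n)$ and $E^n$, and put
\[
\Delta(f)=P^2\Big(\rho^f_{ZE^n},\ \frac{\1_Z}M\ox\rho_E^{\ox n}\Big).
\]
Keys are bit strings, so at rate $R$ we take $M=2^{\lceil nR\rceil}$. We denote the upper and lower limits of $-\frac1n\log\min_f\Delta(f)$ by $\overline E_\rho(R)$ and $\underline E_\rho(R)$. Hayashi's bound, in the form given in the proof of~\cite[Theorem 3]{LYH}, states that
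\begin{equation}\label{eq:hayashi}
\underline E_\rho(R)\ge E_l(R)\qquad\text{for all }R>0.
\end{equation}

\section{Straight-line bound on the security exponent}\label{sec:line}
\subsection{Main result}
For $\theta\in[0,1]$, define a positive semidefinite matrix indexed by $\mc X$,
\[
K_\theta(x,x')=\tr\rho_x\,\rho_E^{-\theta}\rho_{x'}\,\rho_E^{\theta-1},
\]
and set
\begin{equation}\label{eq:theta}
\vartheta(\rho)=-\log\max\Big\{\sum_xd_x\ \Big|\ d_x\ge0,\ \diag(d)\le K_\theta\text{ for all }\theta\in[0,1]\Big\}.
\end{equation}
Since $\tr K_{1/2}=2^{-H_2}$, we have $\vartheta\ge H_2$. Each $K_\theta$ is bounded above and below by fixed multiples of the Gram matrix $(\tr\rho_x\rho_{x'})$. So $\vartheta$ is finite if and only if some $\rho_x$ is not a linear combination of the others. For a tracial state, $K_\theta(x,x')=\tau(\Lambda_x\Lambda_{x'})$ for every $\theta$, and we write $K$ for this matrix.

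\begin{theorem}\label{thm:line}
Let $\rho_{XE}$ be a CQ state with $\vartheta=\vartheta(\rho)<\infty$. For $0<R\le R_1$,
\begin{equation}\label{eq:line}
\overline E_\rho(R)\le\Big(1-\frac R{R_1}\Big)\vartheta+\frac R{R_1}E_u(R_1).
\end{equation}
Consequently, for every $R>0$,
\begin{equation}\label{eq:line2}
\overline E_\rho(R)\le\sup\big\{s(H_{1+s}-R)\ \big|\ s\ge0,\ sH_{1+s}\le\vartheta\big\}.
\end{equation}
\end{theorem}

This improves $E_u$ at small rates exactly when $\vartheta<E_u(0)$. In particular, it does so for all linearly independent ensembles with positive conditional min-entropy.

As in~\cite{SGB}, the proof splits the block into two parts. We reveal the letters of the first part to the adversary, at a cost of $\vartheta$ per letter in the exponent, and apply the argument behind $E_u$ to the second part. For the $\chi^2$-divergence, the cost of revealing would follow at once from $\diag(d)\le K$. However, $\Delta(f)$ can be exponentially smaller than the $\chi^2$-divergence. We therefore use functions that are nearly quadratic below a level $L\ge1$ and linear far above it:
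\[
\phi_L(y)=\int_1^y\frac{2(u-1)}{1+u/L}\,{\rm d}u,\qquad y\ge0 .
\]
The derivative $\phi_L'(y)=2L\big(1-\frac{L+1}{L+y}\big)$ is operator monotone and at most $2L$. Comparing integrands shows that $\phi_L$ is nondecreasing in $L$ and that
\begin{equation}\label{eq:phi}
\frac{L(y-1)^2}{L+\max\{1,y\}}\le\phi_L(y)\le(y-1)^2,\qquad
|y-3|^+\le\phi_L(y)\le3L(\sqrt y-1)^2 .
\end{equation}
The last inequality uses $u+\sqrt u\le\frac32(1+u)$.

\subsection{Proof of the bound}
The first three lemmas concern a tracial state. Give the diagonal $M\times M$ matrices the normalized trace. For a function $g:[S]\times\mc X^n\to[M]$, define
\[
F_g=\frac MS\sum_{w,x^n}\Lambda_{x_1}\ox\cdots\ox\Lambda_{x_n}\ox\proj{g(w,x^n)} .
\]
This is the density of the real state with respect to the ideal one, when $g$ is applied to $X^n$ and to a secret uniform variable on $[S]$. For a hash function $f$ we have $S=1$, $\tau F_f=1$, and fidelity $\tau\sqrt{F_f}$. Hence \eqref{eq:phi} gives
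\begin{equation}\label{eq:delta}
\tau\phi_L(F_f)\le6L\big(1-\tau\sqrt{F_f}\big)\le6L\,\Delta(f).
\end{equation}
The next lemma is the converse argument of~\cite[Lemma 2]{LYH}, adapted to this setting.

\begin{lemma}\label{lem:basic}
For each $R_1$ there are numbers $\beta_n(R_1)\ge0$ with $-\frac1n\log\beta_n(R_1)\to E_u(R_1)$ and with the following property. If $\log(M/S)\ge nR_1+3$, then every $g$ satisfies $\tau\phi_1(F_g)\ge\beta_n(R_1)$.
\end{lemma}
\begin{proofof}{Lemma~\ref{lem:basic}}
Let $\xi_1,\xi_2,\dots$ be i.i.d., where $\xi_i=-\log t$ with probability $\sum_xt\,\tau\{\Lambda_x=t\}$ for $t>0$. Then $\Ex\,2^{-s\xi_i}=2^{-sH_{1+s}}$. By \eqref{eq:phi}, and by \eqref{eq:super} applied to each value of the key,
\[
\tau\phi_1(F_g)\ge\tau(F_g-3)_+\ge\sum_{x^n}\tau\Big(\Lambda_{x_1}\ox\cdots\ox\Lambda_{x_n}-\frac{3S}M\Big)_+
\ge\frac12\Pr\Big\{\sum_{i=1}^n\xi_i\le nR_1\Big\}.
\]
Call the last expression $\beta_n(R_1)$. Its exponent is $E_u(R_1)$ by Cram\'er's theorem for closed half-lines~\cite[Corollary 2.2.19]{DZ}.
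\end{proofof}

Let $F=(F_x)_{x\in\mc X}$ be positive operators in any algebra with a tracial state. We write
\[
TF=\sum_x\Lambda_x\ox F_x,\qquad F\wedge u=(F_x\wedge u)_x .
\]
In particular $F_g=T\big((F_{g_x})_x\big)$, where $g_x$ is $g$ with its first letter fixed to $x$. Because the $\Lambda_x$ sum to $\1$,
\begin{equation}\label{eq:quad}
\tau(TF-1)^2=\sum_{x,x'}K(x,x')\,\tau\big[(F_x-1)(F_{x'}-1)\big].
\end{equation}
This identity will control the small eigenvalues of the $F_x$. The following lemma controls the large ones.

\begin{lemma}\label{lem:clip}
Let $c_x=\tau\Lambda_x^2/\tau\Lambda_x^3\ge1$. For $L\ge1$ and $a>0$,
\[
\tau\phi_L(TF)\ge\tau\phi_L\big(T(F\wedge a)\big)
+\sum_x\int_a^\infty\Big(\frac{2u\,\tau\Lambda_x^2}{1+u/(c_xL)}-2p_x\Big)\,\tau\{F_x>u\}\,{\rm d}u .
\]
\end{lemma}
\begin{proofof}{Lemma~\ref{lem:clip}}
The map $u\mapsto F_x\wedge u$ is piecewise linear, with derivative $Q_x=\{F_x>u\}$. Moreover, $T(F\wedge u)\ge u\Lambda_x\ox Q_x$ for each $x$. By the operator monotonicity of $\phi_L'$,
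\begin{align*}
\frac{\rm d}{{\rm d}u}\tau\phi_L\big(T(F\wedge u)\big)
&=\sum_x\tau\big[\phi_L'\big(T(F\wedge u)\big)\,\Lambda_x\ox Q_x\big]\\
&\ge\sum_x\tau\big[\phi_L'(u\Lambda_x\ox Q_x)\,\Lambda_x\ox Q_x\big]
=\sum_x\tau\big[\Lambda_x\phi_L'(u\Lambda_x)\big]\,\tau Q_x .
\end{align*}
Now $\phi_L'(y)\ge\frac{2y}{1+y/L}-2$. Apply Jensen's inequality to the convex function $t\mapsto(1+ut/L)^{-1}$, under the spectral distribution of $\Lambda_x$ weighted by $t^2$. This distribution has mean $1/c_x$, so
\[
\tau\big[\Lambda_x\phi_L'(u\Lambda_x)\big]\ge\frac{2u\,\tau\Lambda_x^2}{1+u/(c_xL)}-2p_x .
\]
Integration over $u\ge a$ proves the claim.
\end{proofof}

\begin{lemma}\label{lem:reveal}
If $0\le\diag(d)\le K$ and $L\ge4/\min_xp_x$, then
\[
\tau\phi_L(TF)\ge\frac14\sum_xd_x\,\tau\phi_L(F_x).
\]
\end{lemma}
\begin{proofof}{Lemma~\ref{lem:reveal}}
Put $B=F\wedge L$, so that $0\le TB\le L$. The matrix $\big(\tau[(B_x-1)(B_{x'}-1)]\big)_{x,x'}$ is positive semidefinite. Hence \eqref{eq:phi} and \eqref{eq:quad} give
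\[
\tau\phi_L(TB)\ge\frac12\tau(TB-1)^2\ge\frac12\sum_xd_x\,\tau(B_x-1)^2\ge\frac12\sum_xd_x\,\tau\phi_L(B_x).
\]
We have $\tau\Lambda_x^2\ge p_x^2$ and $\tau\Lambda_x^2\ge d_x$. So for $u\ge L$, the bracket in Lemma~\ref{lem:clip} is at least
\[
L\tau\Lambda_x^2-2p_x\ge\frac L2\tau\Lambda_x^2\ge\frac14d_x\phi_L'(u).
\]
Apply Lemma~\ref{lem:clip} with $a=L$, and use $\tau\phi_L(F_x)=\tau\phi_L(B_x)+\int_L^\infty\phi_L'(u)\tau\{F_x>u\}\,{\rm d}u$.
\end{proofof}

The last lemma reduces a general state to a tracial one. It is proved in the Appendix.

\begin{lemma}\label{lem:flat}
Let $\rho_{XE}$ be any CQ state with $\vartheta(\rho)<\infty$. For every $m$ there is a channel on $E^m$ that maps $\rho_{XE}^{\ox m}$ to a tracial state $\omega_m$ with
\[
\vartheta(\omega_m)\le m\vartheta(\rho)+O(\sqrt m),\qquad
sH_{1+s}(\omega_m)\le msH_{1+s}(\rho)+(1+s)\log v_m\quad(s>0).
\]
Here $v_m\le(m+1)^{\dim E}$ is the number of distinct eigenvalues of $\rho_E^{\ox m}$.
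\end{lemma}

\begin{proofof}{Theorem~\ref{thm:line}}
We may assume $E_u(R_1)<\infty$. Suppose first that $\rho$ is tracial. Let $d$ be optimal in \eqref{eq:theta} and let $L=4/\min_xp_x$. Given $f:\mc X^n\to[M]$ with $M\ge8$, put $n'=\min\{n,\lfloor(\log M-3)/R_1\rfloor\}$. Apply Lemma~\ref{lem:reveal} to the first $n-n'$ letters in turn, and Lemma~\ref{lem:basic} to each resulting function of $n'$ letters. With \eqref{eq:delta}, this yields
\[
6L\,\Delta(f)\ge2^{-(n-n')(\vartheta+2)}\beta_{n'}(R_1).
\]
Thus, whenever $\frac1n\log M\to R$, the bound \eqref{eq:line} holds with $\vartheta+2$ in place of $\vartheta$.

Now let $\rho$ be general, and fix $m$. Regard $f$ as a function of $\lceil n/m\rceil$ blocks of $m$ letters that ignores the surplus letters. This does not change $\Delta(f)$, and applying the channel of Lemma~\ref{lem:flat} to each block cannot increase it. The key rate per block tends to $mR$. At the rate $R_m=mR_1+\log v_m$, the function $E_u$ of $\omega_m$ is at most $mE_u(R_1)+\log v_m$. The tracial case therefore gives
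\[
m\overline E_\rho(R)\le\Big(1-\frac{mR}{R_m}\Big)\big(m\vartheta+O(\sqrt m)\big)+\frac{mR}{R_m}\big(mE_u(R_1)+\log v_m\big).
\]
Dividing by $m$ and letting $m\to\infty$ proves \eqref{eq:line}.

The choice $R_1=R$ gives $\overline E_\rho\le E_u$, which is \eqref{eq:line2} if $\vartheta\ge\sup_sG(s)$. Otherwise let $s_0$ be the largest solution of $G(s_0)=\vartheta$, so that $G'(s_0)>0$. For $R\ge G'(s_0)$, the supremum defining $E_u(R)$ is attained in $[0,s_0]$. For $R<G'(s_0)$, the choice $R_1=G'(s_0)$ turns the right side of \eqref{eq:line} into $G(s_0)-s_0R$. This proves \eqref{eq:line2}.
\end{proofof}

\section{Security exponent of symmetric states below the critical rate}\label{sec:sym}
\subsection{Main results}
A CQ state with $\mc X=[N]$, $N\ge2$, is \emph{symmetric} if for every permutation $\pi$ there is a unitary $U_\pi$ on $E$ such that $U_\pi\rho_xU_\pi^*=\rho_{\pi(x)}$ for all $x$.

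\begin{theorem}\label{thm:sym}
Let $\rho_{XE}$ be a symmetric CQ state on $[N]$ with $H_2<\log N$, and put $\eta=\frac{2^{H_2}-1}{N-1}$.
\begin{enumerate}[(i)]
\item For every $R>0$,
\[
E_l(R)\le\underline E_\rho(R)\le\overline E_\rho(R)\le E_l(R)+\log\frac1{1-\eta}.
\]
\item Suppose in addition that $\rho_{XE}$ is tracial, that $H_2>0$, and that
\begin{equation}\label{eq:drift}
(1-\eta)(2H_3-H_2)\ge\eta\log\frac{192N^4}{(1-2^{-H_2})^2}.
\end{equation}
Then $\underline E_\rho(R)=\overline E_\rho(R)=E_l(R)$ for every $R>\eta\log N$.
\end{enumerate}
\end{theorem}

Given any CQ state $\rho_{XE}$ and $N>|\mc X|$, let $\Pi:\mc X\to[N]$ be an independent, uniformly random injection. The \emph{relabeled state} $\rho^{[N]}$ is the state in which the legitimate parties hold $\Pi(X)$ and the adversary holds $(E,\Pi)$. It is symmetric, and it is tracial if $\rho$ is. For each value of $\Pi$ it is an isometric copy of $\rho$. So it has the same R\'enyi conditional entropies, and hence the same $E_l$, $E_u$ and $\Rc$.

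\begin{corollary}\label{cor:relabel}
For every CQ state $\rho_{XE}$, the upper and lower exponents of $\rho^{[N]}$ equal $E_l(R)+O(1/N)$, uniformly in $R>0$. If $\rho_{XE}$ is tracial and $N$ is large enough, they equal $E_l(R)$ for all
\[
R>\frac{(2^{H_2}-1)\log N}{N-1}.
\]
\end{corollary}
\begin{proofof}{Corollary~\ref{cor:relabel}}
Here $H_2\le\log|\mc X|<\log N$ and $\eta=O(1/N)$. If $H_2=0$, part (i) already gives equality. If $\rho$ is tracial and $H_2>0$, some $\Lambda_x$ is not a projection. Then $\sum_x\tau\Lambda_x^3<\sum_x\tau\Lambda_x^2$, that is, $2H_3>H_2$. So \eqref{eq:drift} holds for large $N$.
\end{proofof}

\noindent\textbf{Example}\enspace Let $X$ be uniform on $N=1024$ letters. With probability $\frac12$ the adversary sees $X$, and otherwise she sees an independent uniform letter. She is not told which case occurred. Then $H_2\approx1.996$ and $\Rc\approx1.008$, and $E_u(R)=\infty$ for $R<0.998$. The two sides of \eqref{eq:drift} are approximately $0.997$ and $0.141$, and $\eta\log N<0.03$. So the exact exponent is $H_2-R$ on the whole interval $[0.03,\Rc]$.

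\begin{remark}
For $R\le\Rc$, Theorem~\ref{thm:sym} also holds when the insecurity is the sandwiched R\'enyi divergence $D_\alpha$ of any order $\alpha\in[\frac12,2]$, including the relative entropy. Indeed, $P^2\le(\ln2)D_{1/2}$, the divergence is nondecreasing in $\alpha$, and~\cite[Lemma 4]{LYH} achieves the exponent $H_2-R$ for $D_2$.
\end{remark}

\subsection{Comparison with an erasure source}
Put $q=2^{-H_2}$ and $\kappa=\frac{Nq-1}{N-1}$. Then
\begin{equation}\label{eq:kappa}
\kappa=q(1-\eta),\qquad1-\kappa=qN\eta\ge1-q,\qquad q-\kappa=\frac{1-\kappa}N .
\end{equation}
For a symmetric state, $K_\theta$ has constant diagonal entries and constant off-diagonal entries, and all its entries sum to $1$. Its eigenvalues are therefore
\begin{equation}\label{eq:eig}
\frac1N\quad\text{and}\quad\frac{N\tr K_\theta-1}{N(N-1)}.
\end{equation}
In the tracial case $K(x,x')=\frac\kappa N\delta_{xx'}+\frac{1-\kappa}{N^2}$. Write $\Ex_x$ for the uniform average over $[N]$, and $\bar F=\Ex_xF_x$. Then \eqref{eq:quad} becomes
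\begin{equation}\label{eq:quad2}
\tau(TF-1)^2=\kappa\,\Ex_x\tau(F_x-1)^2+(1-\kappa)\,\tau(\bar F-1)^2 .
\end{equation}
The right side describes an adversary who sees the letter with probability $\kappa$ and an erasure otherwise. Such erasure sources are commonly used to bound leaked information from above~\cite{Watanabe,Samorodnitsky}. We need a bound from below, and we obtain one by letting the level $L$ change.

\begin{lemma}\label{lem:erase}
Let $\rho_{XE}$ be symmetric and tracial with $q<1$. Put $c=2^{2H_3-H_2}$ and $C=192N^4/(1-q)^2$. For all $L\ge C$ and all positive $F_x$,
\[
\tau\phi_L(TF)\ge\Big(1-\frac{2N}L\Big)\Big[\kappa\,\Ex_x\tau\phi_{cL}(F_x)+(1-\kappa)\,\tau\phi_{L/C}(\bar F)\Big].
\]
\end{lemma}
\begin{proofof}{Lemma~\ref{lem:erase}}
Denote the square bracket by $W(F)$. Set
\[
\varepsilon=\frac{2N}L\le\frac12,\qquad a=\frac{(1-q)L}{48N^3},\qquad B=F\wedge a .
\]
Note that $1\le L/C=\frac{(1-q)a}{4N}\le a\le L$.

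We first prove the claim for $B$. Let $\Gamma_L(y)=(y-1)^2-\phi_L(y)=\int_1^y\frac{2u(u-1)}{L+u}\,{\rm d}u\ge0$. Let $\chi(y)=y^3$ for $y>2$ and $\chi(y)=0$ otherwise. For all $y\ge0$,
\[
\Gamma_L(y)\le\frac{\max\{1,y\}}L(y-1)^2\le\varepsilon(y-1)^2+\frac{N^3}L\chi(y/N).
\]
For $2<y\le a$, on the other hand,
\[
\Gamma_{L/C}(y)\ge\frac{(y-1)^3}{3a}\ge\frac{\chi(y)}{24a}.
\]
Since $\Lambda_x\le\1$, we have $TB/N\le\1\ox\bar B$, and so $\tau\chi(TB/N)\le\tau\chi(\bar B)$. Also $\bar B\le a$. It follows that
\[
\tau\Gamma_L(TB)\le\varepsilon\,\tau(TB-1)^2+\frac{1-q}2\,\tau\Gamma_{L/C}(\bar B).
\]
By \eqref{eq:kappa}, $\frac{1-q}2\le(1-\varepsilon)(1-\kappa)$. Together with \eqref{eq:quad2}, this gives
\begin{equation}\label{eq:small}
\tau\phi_L(TB)\ge(1-\varepsilon)\Big[\kappa\,\Ex_x\tau(B_x-1)^2+(1-\kappa)\,\tau\phi_{L/C}(\bar B)\Big]\ge(1-\varepsilon)W(B).
\end{equation}

Next we restore the eigenvalues above $a$. By symmetry, $p_x=1/N$, $\tau\Lambda_x^2=q/N$ and $c_x=c$. For $u\ge a$ we have $\frac{2u}{1+u/(cL)}\ge\max\{a,\phi_{cL}'(u)\}$. Using \eqref{eq:kappa} again,
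\[
\frac{2qu}{1+u/(cL)}-2\ge\kappa\phi_{cL}'(u)+\frac{(1-q)a}N-2\ge\kappa\phi_{cL}'(u)+\frac{2L}C .
\]
So Lemma~\ref{lem:clip} gives $\tau\phi_L(TF)\ge\tau\phi_L(TB)+I$, where
\[
I=\int_a^\infty\Big(\kappa\phi_{cL}'(u)+\frac{2L}C\Big)\,\Ex_x\tau\{F_x>u\}\,{\rm d}u\ge0 .
\]
Differentiating $W(F\wedge u)$ in $u$ and using $\phi_{L/C}'\le2L/C$ shows that $W(F)\le W(B)+I$. The lemma now follows from \eqref{eq:small}.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:sym}}
The lower bounds are \eqref{eq:hayashi}. For the upper bound in (i), work in an eigenbasis of $\rho_E$ with eigenvalues $\lambda_i$. Then
\[
\tr K_\theta=\sum_{x,i,j}\lambda_i^{-\theta}\lambda_j^{\theta-1}|(\rho_x)_{ij}|^2\ge\tr K_{1/2}=q,
\]
by the arithmetic-geometric mean inequality for the terms $(i,j)$ and $(j,i)$. By \eqref{eq:eig}, the choice $d_x=\kappa/N$ is feasible in \eqref{eq:theta}. Hence $\vartheta\le-\log\kappa=H_2-\log(1-\eta)$. For $R\ge\Rc$, Theorem~\ref{thm:line} with $R_1=R$ gives $\overline E_\rho(R)\le E_l(R)$. For $R<\Rc$, take $R_1=\Rc$ and use $E_u(\Rc)=H_2-\Rc$. This proves (i).

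For (ii), it remains to treat $R_0<R<\Rc$, where $R_0=\eta\log N$. Write $R=(1-t)R_0+t\Rc$ with $0<t<1$. Let $n'$ be the largest integer with $(n-n')R_0+n'\Rc+3\le nR$, so that $n'/n\to t$. Put $m=n-n'$ and $e=\lfloor\eta m\rfloor$, and fix $L\ge C$.

Starting from $\tau\phi_L(F_f)$, apply Lemma~\ref{lem:erase} to the first $m$ letters in turn. Each application produces two kinds of terms. In the first, the letter is fixed and the level is multiplied by $c$. In the second, the letter is erased, meaning that it joins the secret uniform argument of $g$, and the level is divided by $C$. All terms are nonnegative. We keep only those sequences of choices that have exactly $e$ erasures and along which the level never drops below $L$. The lemma is applicable at every step of such a sequence.

By \eqref{eq:drift}, $c^{m-e}C^{-e}\ge1$. So every sequence with $e$ erasures has a cyclic shift that is kept: start just after a position where the level is smallest. Thus at least $\frac1m\binom me$ sequences are kept. Each ends in functions $g$ of $n'$ letters with $S=N^e$, and $\log(M/S)\ge n'\Rc+3$. By \eqref{eq:delta} and Lemma~\ref{lem:basic},
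\[
6L\,\Delta(f)\ge\Big(1-\frac{2N}L\Big)^m\,\frac1m\binom me\kappa^{m-e}(1-\kappa)^e\,\beta_{n'}(\Rc).
\]
By \eqref{eq:kappa},
\[
\binom me\kappa^{m-e}(1-\kappa)^e=q^mN^e\binom me\eta^e(1-\eta)^{m-e}=2^{-m(H_2-R_0)+o(m)}.
\]
Letting $n\to\infty$ and then $L\to\infty$, we obtain
\[
\overline E_\rho(R)\le(1-t)(H_2-R_0)+t(H_2-\Rc)=H_2-R=E_l(R).
\]
\end{proofof}

\section{Security exponents compatible with given entropies}\label{sec:curves}
We now turn to the upper bound and to the curves in between. The sources $\omega_k$ of this section have, to leading order in $k$, the entropies of $k$ copies of a given state $\rho$. The exponent of each $\omega_k$ is taken in the usual way, over $n\to\infty$ independent copies, before $k$ tends to infinity. The symbols $E_l$, $E_u$, $H$ and $\Rc$ refer to $\rho$.

\subsection{Purified distance}
\begin{theorem}\label{thm:curves}
Let $\rho_{XE}$ be a CQ state, and let $\psi:[0,\infty)\to[0,\infty)$ be continuous and convex with $E_l\le\psi\le E_u$. There are classical sources $\omega_k$ on finite alphabets such that, for all $s>0$ and $R>0$,
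\[
\lim_{k\to\infty}\frac{H_{1+s}(\omega_k)}k=H_{1+s}(\rho),\qquad
\lim_{k\to\infty}\frac{\underline E_{\omega_k}(kR)}k=\lim_{k\to\infty}\frac{\overline E_{\omega_k}(kR)}k=\psi(R).
\]
\end{theorem}
For instance, $\psi(R)=\max_{0\le s\le s_0}s(H_{1+s}-R)$ is allowed for every $s_0\ge1$. These curves increase to $E_u$ as $s_0\to\infty$.

\begin{proofof}{Theorem~\ref{thm:curves}}
Since $\psi$ is convex and vanishes on $[H,\infty)$, it is nonincreasing. Let $\mc T$ be the set of $(a,r,h)\in\mathbb R^3$ with
\begin{equation}\label{eq:T}
0\le r\le h\le H,\qquad a\ge E_u(h),\qquad a+h-r\ge\psi(r).
\end{equation}
It contains $(E_u(h),h,h)$ for every $h\in[0,H]$ with $E_u(h)<\infty$. Because $\psi\ge E_l$, it also contains $(\psi(r)+r-\Rc,\,r,\,\Rc)$ for every $r\in[0,\Rc]$. Choose a dense sequence $(a_j,r_j,h_j)$ in $\mc T$ that starts with $(0,H,H)$. The two families just listed show that
\begin{equation}\label{eq:inf}
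\inf_j(a_j+sh_j)=sH_{1+s}(\rho),\qquad\inf_{j:\,r_j<R}(a_j+h_j-r_j)=\psi(R).
\end{equation}
For the first identity take $h=G'(s)$. For the second, recall that $\psi=E_u$ on $[\Rc,H]$.

\emph{The source.} Draw $J\in[k]$ with probability proportional to $2^{-ka_j}$. The normalizing sum lies in $[1,k]$. Given $J$, let $U$ and $V$ be independent uniform strings of $\lceil kr_J\rceil$ and $\lceil k(h_J-r_J)\rceil$ bits. Let $\zeta$ be an independent, uniformly random $\pm1$-valued function on the values of $V$. Let $Y\in\{\pm1\}$ have conditional mean $\zeta(V)/2$. The source $\omega_k$ is
\[
X=(J,U,V),\qquad E=(J,\zeta,Y).
\]
The posterior distribution of $(U,V)$ is within a factor $3$ of uniform. So
\[
2^{-sH_{1+s}(\omega_k)}=\Ex\,p(X|E)^s=2^{o(k)}\max_{j\le k}2^{-k(a_j+sh_j)},
\]
and the entropies converge by \eqref{eq:inf}.

For a hash function of rate $kR$, let $\mathsf F_{\mathbf j}$ be the fidelity between the real and ideal distributions given $J^n=\mathbf j$. Put $\delta=\sum_{\mathbf j}\Pr\{\mathbf j\}(1-\mathsf F_{\mathbf j})$. The overall fidelity is $1-\delta$, so $\delta\le\Delta(f)\le2\delta$.

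\emph{Achievability.} We choose the hash function separately for each $\mathbf j$. Let $\bar a,\bar r,\bar h$ be the averages of the parameters along $\mathbf j$. If $\bar r\ge R$, output $\lceil nkR\rceil$ bits of $U^n$, which form a perfect key. If $\bar r<R$, we use the leftover hash computation~\cite{BBCM}: for a uniformly random function, the mean $\chi^2$-divergence from the ideal distribution is at most $M\,\Ex[p(X^n|E^n)\mid\mathbf j]$. As $1-\mathsf F\le\min\{1,\chi^2/2\}$, some function satisfies
\[
\Pr\{\mathbf j\}(1-\mathsf F_{\mathbf j})\le3^n\,2^{-nk(\bar a+|\bar h-R|^+)} .
\]
By \eqref{eq:T} and convexity, $\bar a\ge\psi(\bar h)$ and $\bar a+\bar h-\bar r\ge\psi(\bar r)$. So the linear function $y\mapsto\bar a+\bar h-y$ dominates $\psi$ on $[\bar r,\bar h]$, and $\bar a$ dominates $\psi$ on $[\bar h,\infty)$. Hence $\bar a+|\bar h-R|^+\ge\psi(R)$. Summing over the $k^n$ values of $\mathbf j$ gives
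\[
\underline E_{\omega_k}(kR)\ge k\psi(R)-\log(3k).
\]

\emph{Converse.} Fix $j$ with $r_j<R$, and let $k\ge\max\{j,2/(R-r_j)\}$. Condition on $\mathbf j=(j,\dots,j)$, which has probability at least $k^{-n}2^{-nka_j}$. Let $\mc V$ be the set of values of $V^n$. For an arbitrary hash function, put $g_z(v)=\Pr\{Z=z\mid V^n=v\}-1/M$. The variable $U^n$ takes at most $M/2$ values, so $\sum_z|g_z(v)|\ge1$ for every $v$. Testing against $Y_1\cdots Y_n$, we see that the conditional $\ell_1$ distance $\ell$ between the real and ideal distributions satisfies
\[
\ell\ge\frac{2^{-n}}{|\mc V|}\sum_z\Ex_\zeta\Big|\sum_{v\in\mc V}g_z(v)\,\zeta_1(v_1)\cdots\zeta_n(v_n)\Big| .
\]
The inner sum is a polynomial $Q$ of degree $n$ in independent signs, with $\|Q\|_2^2=\sum_vg_z(v)^2$. Bonami's inequality $\|Q\|_4\le3^{n/2}\|Q\|_2$~\cite[Theorem 9.21]{ODonnell} and H\"older's inequality give $\|Q\|_1\ge3^{-n}\|Q\|_2$. By the Cauchy--Schwarz inequality,
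\[
\ell\ge6^{-n}|\mc V|^{-3/2}\sum_{z,v}|g_z(v)|\ge6^{-n}|\mc V|^{-1/2}.
\]
Since $1-\mathsf F_{\mathbf j}\ge\ell^2/8$, we conclude that
\[
\overline E_{\omega_k}(kR)\le k(a_j+h_j-r_j)+\log(72k).
\]
The second identity in \eqref{eq:inf} completes the proof.
\end{proofof}

\subsection{Trace distance}
Let $\overline E^{\,\rm tr}$ and $\underline E^{\rm tr}$ be the exponents obtained when $\Delta(f)$ is replaced by the trace distance. In this subsection $\rho$ is classical. The known achievability bound involves the optimized (Arimoto) conditional entropy $\bar H_\alpha\ge H_\alpha$, defined by
\[
\bar G(t):=t\bar H_{1/(1-t)}=-\log\Ex\,\|p(\cdot|E)\|_{1/(1-t)},\qquad0<t<1 .
\]
Put
\[
E_*(R)=\sup_{0<t<1}\big(\bar G(t)-tR\big).
\]
The function $\bar G$ is smooth and nondecreasing, and it is concave by H\"older's inequality. Also $\bar G(0)=0$ and $\bar G'(0)=H$.

Random hashing achieves the supremum over $t\le\frac12$~\cite{Hayashi13,Dupuis}, and this is its exact exponent~\cite{RegulaCheng,CGLQ}. For $R\ge\bar G'(\frac12)$, this exponent is $E_*(R)$. In the other direction, the converse $E_u$ carries over because the trace distance is at least $P^2/2$. Without side information, $E_u$ is attained at high rates~\cite[Theorem 4]{Hayashi13}. By H\"older's inequality, $\sum_xp(x)^{1+t}\le\|p\|_{1/(1-t)}$ for $0<t\le1$, with equality only if $p$ is uniform on its support. So $E_*(R)<E_u(R)$ for all $R<H$, unless every posterior is uniform on its support. The next theorem shows that the two families of entropies together do not narrow this gap.

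\begin{theorem}\label{thm:trace}
Let $\rho_{XE}$ be classical, and let $\psi:[0,\infty)\to[0,\infty)$ be continuous and convex with $E_*\le\psi\le E_u$. There are classical sources $\omega_k$ on finite alphabets such that, for all $\alpha>1$,
\[
\lim_{k\to\infty}\frac{H_\alpha(\omega_k)}k=H_\alpha(\rho),\qquad\lim_{k\to\infty}\frac{\bar H_\alpha(\omega_k)}k=\bar H_\alpha(\rho),
\]
and, for all $R>0$,
\[
\lim_{k\to\infty}\frac{\underline E^{\rm tr}_{\omega_k}(kR)}k=\lim_{k\to\infty}\frac{\overline E^{\,\rm tr}_{\omega_k}(kR)}k=\psi(R).
\]
\end{theorem}
\begin{proofof}{Theorem~\ref{thm:trace}}
As before, $\psi$ is nonincreasing. Taking $t=s/(1+s)$ in the definition of $E_*$ gives
\begin{equation}\label{eq:star}
(1+s)E_*(h)+sh\ge s\bar H_{1+s}\ge sH_{1+s}\quad(s>0),
\qquad\text{and hence}\qquad E_*(h)\ge E_u\big(h+E_*(h)\big).
\end{equation}

\emph{The source.} Let $h_1=H,h_2,\dots$ be dense in $[0,H]$, and let $k>H+1$. Draw a class $J=(i,j)\in[3]\times[k]$, with weight $2^{-kE_u(h_j)}$ if $i=1$ and weight $1$ otherwise. The weights sum to a number in $[1,3k]$. Then generate a string $U$ of fair bits, which we call short or long, as follows.
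\begin{itemize}
\item If $i=1$, then $U$ is short and has $\lceil kh_j\rceil$ bits.
\item If $i=2$, an independent coin makes $U$ short with probability $2^{-k\psi(h_j)}$. It has $\lceil kh_j\rceil$ bits if short and $k^2$ bits if long.
\item If $i=3$, then $U$ starts with $\lceil kE_*(h_j)\rceil$ bits, and it is short if these are all zero. They are followed by $\lceil kh_j\rceil$ more bits if it is short, and by $k^2$ more bits if it is long.
\end{itemize}
Let $Y\in\{\pm1\}$ have conditional mean $\frac12$ if $i=2$ and $U$ is short, and mean $0$ otherwise. Set $X=(J,U)$ and $E=(J,Y)$.

Observing $Y$ changes posterior probabilities by at most a factor $3$. Long strings contribute terms of order $2^{-sk^2}$ to $\Ex\,p(X|E)^s$, and of order $2^{-tk^2}$ to $\Ex\|p(\cdot|E)\|_{1/(1-t)}$. Evaluating the contributions of short strings and using $E_*\le\psi\le E_u$, we find
\begin{align*}
\frac{sH_{1+s}(\omega_k)}k&\to\inf_j\min\big\{E_u(h_j)+sh_j,\ (1+s)E_*(h_j)+sh_j\big\}=G(s),\\
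\frac{t\bar H_{1/(1-t)}(\omega_k)}k&\to\inf_j\big(E_*(h_j)+th_j\big)=\bar G(t).
\end{align*}
The equalities follow from \eqref{eq:star} and from the concavity of $G$ and $\bar G$, whose derivatives lie in $[0,H]$.

\emph{Achievability.} Output the first $\lceil nkR\rceil$ bits of the concatenation $U_1\cdots U_n$, padded with zeros if necessary. Given $E^n$ and the coins of the classes with $i=2$, the concatenation can be generated by reading an infinite fair string up to a stopping time. So the trace distance is at most the probability that its length is less than $nkR$.

For one letter, there are at most $6k$ outcomes consisting of a class and the attribute short or long. Each outcome has a number $b$ such that its length is at least $kb$ and its probability is at most $2^{-k\psi(b)}$. For short strings with $i\le2$, take $b=h_j$. For short strings with $i=3$, take $b=h_j+E_*(h_j)$ and use \eqref{eq:star}. For long strings take $b=k$. If the total length is less than $nkR$, the average of $b$ over the $n$ letters is less than $R$. By convexity, the trace distance is at most $(6k)^n2^{-nk\psi(R)}$.

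\emph{Converse.} Fix $j$ with $h_j<R$, and let $k\ge\max\{j,2/(R-h_j)\}$. With probability at least $(3k)^{-n}$, all letters have class $(2,j)$. Given this event, testing against $Y_1\cdots Y_n$ shows that the $\ell_1$ distance from the ideal distribution is at least
\[
2^{-n}2^{-nk\psi(h_j)}\sum_z\Big|\Pr\{Z=z\mid\text{all }U_i\text{ are short}\}-\frac1M\Big| .
\]
The sum is at least $1$, because there are at most $M/2$ sequences of short strings. Thus $\overline E^{\,\rm tr}_{\omega_k}(kR)\le k\psi(h_j)+\log(6k)$. Finally, $\inf_{j:\,h_j<R}\psi(h_j)=\psi(R)$.
\end{proofof}

\section{Conclusion and discussion}\label{sec:disc}
Corollary~\ref{cor:relabel} shows that any lower bound on the security exponent which depends only on the function $\alpha\mapsto H_\alpha(X|E)$ is at most $E_l$. Theorem~\ref{thm:curves} shows that any upper bound which depends only on the entropies of order $\alpha>1$ is at least $E_u$, provided that it scales with the entropies and is continuous under their pointwise convergence. In this sense the critical rate in the theorem of Li, Yao and Hayashi cannot be lowered. By Theorem~\ref{thm:trace}, the trace distance admits no general formula of this kind for the best hash function, even at high rates. A better bound must use more of the state than its entropies, as $\vartheta$ does.

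We have not determined the exponent of an arbitrary fixed state below the critical rate. The exact result of Theorem~\ref{thm:sym}(ii) needs symmetry, a large alphabet, and conditional states that commute with their average. Without the last assumption we only obtain the gap $-\log(1-\eta)$ of part (i), because the channel of Lemma~\ref{lem:flat} does not preserve the letter-by-letter structure used in Lemma~\ref{lem:erase}. It would be interesting to remove this assumption, and to find out which nonconvex curves can occur in Theorem~\ref{thm:curves}.

\appendix[Proof of Lemma~\ref{lem:flat}]
The channel decomposes $\rho_E^{\ox m}$ into multiples of projections, a device that goes back to Connes~\cite{Connes}. Let $\Sigma=\rho_E^{\ox m}$ have distinct eigenvalues $\mu_1>\dots>\mu_v$ with spectral projections $P_1,\dots,P_v$, where $v=v_m$. Put $\mu_{v+1}=0$ and
\[
Q_l=P_1+\dots+P_l,\qquad V_l=\sqrt{\mu_l-\mu_{l+1}}\;Q_l\Sigma^{-1/2}.
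\]
Since $\sum_l(\mu_l-\mu_{l+1})Q_l=\Sigma$, the map $A\mapsto\bigoplus_lV_lAV_l^*$ is a channel. Let $\omega_m$ be its output on $\rho_{XE}^{\ox m}$. The marginal of $\omega_m$ is $\bigoplus_l(\mu_l-\mu_{l+1})Q_l$, which is a scalar on each block of its support. So $\omega_m$ is tracial.

Discarding $l$ and applying the pinching $\mc E(A)=\sum_jP_jAP_j$ maps $\omega_m$ to $\mc E(\rho_{XE}^{\ox m})$. Data processing and the pinching inequality $\rho_{XE}^{\ox m}\le v\,\mc E(\rho_{XE}^{\ox m})$ give
\[
sH_{1+s}(\omega_m)\le sH_{1+s}\big(\mc E(\rho^{\ox m})\big)\le msH_{1+s}(\rho)+(1+s)\log v .
\]

It remains to bound $\vartheta(\omega_m)$. Work in an eigenbasis of $\rho_E$ with eigenvalues $\lambda_i$, and define positive semidefinite matrices $K^{ij}(x,x')=\overline{(\rho_x)_{ij}}\,(\rho_{x'})_{ij}$. Then
\[
K_\theta=\sum_{i,j}\lambda_i^{-\theta}\lambda_j^{\theta-1}K^{ij}.
\]
For index sequences $\mathbf i,\mathbf j$ of length $m$, write $\lambda_{\mathbf i}=\prod_t\lambda_{i_t}$ and $K^{\mathbf{ij}}=\bigotimes_tK^{i_tj_t}$. The numbers $\mu_l-\mu_{l+1}$, taken over those $l$ for which $Q_l$ contains both basis vectors $\mathbf i$ and $\mathbf j$, sum to $\min\{\lambda_{\mathbf i},\lambda_{\mathbf j}\}$. So the matrix $K$ of $\omega_m$ is
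\[
K=\sum_{\mathbf i,\mathbf j}\frac{\min\{\lambda_{\mathbf i},\lambda_{\mathbf j}\}}{\lambda_{\mathbf i}\lambda_{\mathbf j}}K^{\mathbf{ij}}
\ \ge\ B_m:=\sum_{\mathbf i,\mathbf j}w(\lambda_{\mathbf i},\lambda_{\mathbf j})K^{\mathbf{ij}},
\]
where $w(a,b)=(a^\epsilon+b^\epsilon)^{-1/\epsilon}$ and $\epsilon>0$ is arbitrary.

Let $\Omega=\ln(\lambda_{\max}/\lambda_{\min})$. For $a,b>0$ put $\theta=a^\epsilon/(a^\epsilon+b^\epsilon)$. Hoeffding's lemma~\cite{Hoeffding} states that $\Ex\,e^{\epsilon\xi}\le e^{\epsilon\Ex\xi+\epsilon^2\Omega^2/8}$ whenever $\xi$ takes values in an interval of length $\Omega$. Therefore
\[
\frac{w(a\lambda_i,b\lambda_j)}{w(a,b)}=\big(\theta\lambda_i^\epsilon+(1-\theta)\lambda_j^\epsilon\big)^{-1/\epsilon}
\ge e^{-\epsilon\Omega^2/8}\lambda_i^{-\theta}\lambda_j^{\theta-1}.
\]
Let $D=\diag(d)$ be optimal in \eqref{eq:theta} for $\rho$. In $B_m$, sum over the last pair of indices with the others fixed. The value of $\theta$ depends only on the fixed indices, and $K_\theta\ge D$ for every $\theta$. Hence $B_m\ge e^{-\epsilon\Omega^2/8}B_{m-1}\ox D$. As $B_0=2^{-1/\epsilon}$, induction gives
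\[
K\ge2^{-1/\epsilon}e^{-m\epsilon\Omega^2/8}D^{\ox m}.
\]
The choice $\epsilon=m^{-1/2}$ yields $\vartheta(\omega_m)\le m\vartheta(\rho)+O(\sqrt m)$.\hfill\rule{1.5ex}{1.5ex}

\end{document}
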